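\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\cNC}{\mathsf{NC}}

\title{The Complexity of Semi-Discrete Flow Matching Tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact Flow Matching from a Gaussian to a finite dataset divides the space of seeds into cells, one for each data point. The velocity is a single softmax attention layer, and the cells are known to be topologically simple. We determine how hard it is to find the cell of a seed. In the worst case it is as hard as general sequential computation. Every Boolean circuit is computed, with an inverse polynomial margin, by the tessellation of a dataset of polynomial size, and point location on polynomially bounded instances is $\cP$-complete. Shallow ReLU networks need exponential width to reproduce the cells. Already in dimension four, point location is $\cP$-hard and a line can alternate exponentially often between two cells. For Gaussian seeds we prove the opposite. For every dataset of $n$ points with aspect ratio $\Delta$, in any dimension, $O(\log^2(n\Delta/\varepsilon))$ parallel rounds of velocity evaluations find the exact cell with probability $1-\varepsilon$.
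\end{abstract}

\section{Introduction}

Flow Matching (FM) \cite{albergo,lipman,liu} turns a Gaussian seed into a sample by integrating an ODE. Integration is sequential, and much current work tries to avoid it. Reflow and consistency models train a network to jump from the seed to the end of its trajectory \cite{liu,song}, and parallel solvers update all times at once \cite{shih}. Both rest on the hope that the endpoint of a trajectory is not much harder to compute than the velocity.

This hope can be tested when the target is uniform on a dataset $a_1,\dots,a_n\in\R^d$. The exact velocity is then one softmax attention layer over the data \cite{bertrand}, and the terminal flow map $\gamma$ is described by its cells
\[
\Gamma_k=\{x\in\R^d:\gamma(x)=a_k\}.
\]
Pierret, Hertrich, Hurault and Delon \cite{pierret} proved that these cells are open and simply connected, and that they are topological balls under a further hypothesis. They also showed, with four points in the plane, that the cells can be curved and non-convex, unlike the Laguerre cells of optimal transport (OT). Later work treats three atoms \cite{bozorgnia} and the final approach to the data \cite{biccari}. It remained open how far the departure from OT can go. One finds the Laguerre cell of a point by comparing $n$ affine functions. Is there a comparable shortcut for FM, or does one have to follow the flow?

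\paragraph{Contributions}
We answer this question both for worst-case seeds and for typical seeds.

First, we show that exact FM is a universal model of computation. A suitable dataset makes the flow execute a given residual ReLU network, one layer after another (Theorem~\ref{thm:sim}). As a result every Boolean circuit is computed by a tessellation of polynomial size (Theorem~\ref{thm:circuit}), and point location is $\cP$-complete (Corollary~\ref{cor:complete}). The hard datasets have equal weights and polynomially bounded integer coordinates, and the hard seeds lie at inverse polynomial distance from the cell boundaries.

Second, we deduce lower bounds that need no complexity assumption. ReLU networks of bounded depth need exponential width to separate two cells (Theorem~\ref{thm:relu}). In $\R^4$, a line can alternate $2^{\Omega(n)}$ times between two cells (Theorem~\ref{thm:four}).

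Third, we prove that hard seeds are rare for every dataset. Outside a set of Gaussian measure $\varepsilon$, the exact cell is found by a network with $O(\log^2(n\Delta/\varepsilon))$ attention layers, whatever the dimension (Theorem~\ref{thm:typical}). Here $\Delta$ is the ratio of the largest to the smallest distance between data points.

\medskip
Designed dynamical systems have long been known to simulate computations, even when they have a Lyapunov function \cite{sima}. For diffusion models, Liu \cite{yuxi} showed that an unconstrained score network can simulate a Turing machine, whereas, in his language modeling setting, a shallow network computing an exact score gives only constant-depth power. Zhang et al.\ \cite{selfcond} obtain sequential reasoning in FM by adding self-conditioning. Our field is the exact minimizer of the FM objective, and only the data are chosen. There is no conflict with \cite{yuxi}, which concerns the law of the output. That law is trivial here, and the difficulty lies in which seed goes where. We know of no earlier $\cP$-hardness result for this map.

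On the positive side, parallel Picard iteration has been analyzed under global Lipschitz bounds on the score \cite{chenren}. Gatmiry, Chen and Salim \cite{gatmiry} use collocation \cite{lsv} to obtain a high-accuracy sampler whose cost is polynomial in the ratio of the radius of the support to the noise level. Stochastic samplers with polylogarithmic dependence on the accuracy are also known \cite{ccdr}. These are guarantees on the output law. We use the same kind of scheme as \cite{gatmiry,lsv}, but we recover the assignment seed by seed, at a cost polylogarithmic in $n$, $\Delta$ and $1/\varepsilon$.

\section{Background on Flow Matching and Parallel Complexity}

\paragraph{Semi-discrete Flow Matching.}
A \emph{dataset} is a list of $n\ge2$ distinct points $a_k\in\R^d$, called atoms. We write
\[
D=\max_{k,l}|a_k-a_l|,\qquad \delta=\min_{k\ne l}|a_k-a_l|,\qquad \Delta=D/\delta .
\]
Let $X_0\sim\mu_0=\mathcal N(0,I)$ and let $X_1$ be an independent uniform atom. The exact velocity for the interpolation $(1-t)X_0+tX_1$ is
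\[
v_t(x)=\sum_{k}\softmax_k\Big(-\frac{|x-ta_j|^2}{2(1-t)^2}\Big)_{j\le n}\,\frac{a_k-x}{1-t}.
\]
Its flow $\gamma_t$, with $\gamma_0(x)=x$, sends $\mu_0$ to the law of the interpolation. The terminal map is $\gamma=\lim_{t\to1}\gamma_t$.

\paragraph{Comparison with Optimal Transport.}
The OT map sends $x$ to the atom maximizing $\ip{x}{a_k}-\psi_k$, for suitable numbers $\psi_k$ \cite{aurenhammer}. These may be expensive to find, but they depend only on the dataset. Once they are known, the $k$-th Laguerre cell is the set where
\begin{equation}\label{eq:laguerre}
-\sum_{j\ne k}\big(\ip{x}{a_j-a_k}-\psi_j+\psi_k\big)_+\ge0 ,
\end{equation}
so a ReLU network with one hidden layer recognizes it exactly.

\paragraph{Parallel complexity.}
The class $\cNC$ consists of the problems solved by uniform circuits of polynomial size and polylogarithmic depth. A problem is $\cP$-hard if every polynomial-time problem reduces to it in $\cNC$, and $\cP$-complete if it can also be solved in polynomial time. A $\cP$-hard problem has no fast parallel algorithm unless $\cP=\cNC$. We use two $\cP$-complete problems. The first is the evaluation of a circuit of two-input NOR gates \cite{ghr}. The second is the \emph{superincreasing knapsack} problem \cite{karloff}: given positive integers $\omega_1,\dots,\omega_K$, each larger than the sum of the later ones, decide whether a given positive integer is the sum of some of them. Throughout, $c$ and $C$ denote positive absolute constants.

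\section{Some Preliminary Reductions}

\paragraph{Removing the singularity in time}
Put $s=t/(1-t)$ and $z_s=\gamma_t(x)/(1-t)$. Then $z_0=x$ and
\begin{equation}\label{eq:ode}
\dot z_s=m_s(z_s),\qquad m_s(z)=\sum_k\alpha_k(s,z)\,a_k,\qquad
\alpha=\softmax(su),\qquad u_k=\ip{z}{a_k}-\tfrac s2|a_k|^2 .
\end{equation}
We call $u_k$ the \emph{score} of $a_k$. Since $m_s(z)=y+(1-t)v_t(y)$ with $y=(1-t)z$, an evaluation of $m$ is an evaluation of $v$. If $x\sim\mu_0$, then $z_s\sim\frac1n\sum_k\mathcal N(sa_k,I)$.

The Jacobian of $m_s$ is $s$ times the covariance of the atoms under $\alpha$. Hence $m_s$ is $sD^2$-Lipschitz, and $x\mapsto z_s$ is $e^{s^2D^2/2}$-Lipschitz. Multiplying all atoms by a positive number only rescales $s$, so it preserves the cells \cite[Corollary 1]{pierret}.

\paragraph{Deciding a seed in finite time}
We say that $x$ is \emph{decided for $a_k$ at time $s$} if $\alpha_k(s,z_s)\ge1-1/(4\Delta)$. The next lemma is a variant of the capture results in \cite{baptista,biccari,pierret}. It is proved in Appendix~\ref{app:capture}.

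\begin{lem}\label{lem:capture}
If $x$ is decided for $a_k$ at some time, then it is so at all later times, and $x\in\Gamma_k$.
\end{lem}

This gives a finite formulation of our question.

\begin{quote}
\textsc{Locate}. The input is a rational dataset, a rational seed $x$, and an integer $Q$ in unary, with $|a_k|\le Q$, $|x|\le Q$ and $\delta\ge1/Q$. It is promised that $x$ is decided at time $s=Q$. Does $x$ belong to $\Gamma_1$?
\end{quote}

The bounds exclude difficulties caused by huge numbers, nearly equal atoms, or times exponentially close to $t=1$.

\section{Worst-Case Complexity of the Flow Matching Cells}

\subsection{Residual Networks Inside the Flow}

A \emph{residual network} of depth $N$ on $\R^q$ is a list of pairs $(w_i,b_i)\in\R^q\times\R$, $1\le i\le N$, with $|w_N|=1$. The first $N-1$ pairs define the layers
\[
R_i(Z)=Z+\big(b_i+\ip{w_i}{Z}\big)_+\,w_i .
\]
Fix an integer $B$ that bounds $N$, $q$ and all $|w_i|$, $|b_i|$. A \emph{pseudo-orbit} from $\xi\in\R^q$ is a sequence $Z_0,\dots,Z_{N-1}$ with
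\[
|Z_0-\xi|\le1/B,\qquad |Z_i-R_i(Z_{i-1})|\le1/B .
\]
Its \emph{readout} is $b_N+\ip{w_N}{Z_{N-1}}$. We call $\xi$ \emph{admissible} if all its pseudo-orbits satisfy $|Z_i|\le B$ for all $i$.

\begin{thm}\label{thm:sim}
Let $B$ exceed an absolute constant, and let $(M,\rho)$ be either $(1,0)$ or $(B^{45},B^{-15})$. There is a dataset of $2M(2N-1)+2$ atoms in $\R\times\R^q\times\R^M$, with coordinates in $B^{-11}\Z$, norms at most $B^{13}$ and $\delta\ge1$, that has the following property. Let $\xi$ be admissible and suppose that
\[
|x-\iota(\xi)|\le\rho,\qquad\text{where }\iota(\xi)=(B^{22},B^7\xi,0).
\]
Let $Z_i(x)$ be $B^{-7}$ times the $\R^q$-component of $z_{8i}$. Then $Z_0(x),\dots,Z_{N-1}(x)$ is a pseudo-orbit from $\xi$. At time $8N$, the seed is decided for $a_1$ if the readout is at least $1/B$, and for $a_2$ if it is at most $-1/B$.
\end{thm}

The proof is in Appendix~\ref{app:sim}. The obstacle is Lemma~\ref{lem:capture}: an atom that takes a clear lead keeps it, which ends any computation. We therefore use symmetric clouds of atoms. A leading cloud attracts the trajectory to its empty center, and a cloud of smaller radius can later overtake it.

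Clouds of decreasing radii thus take the lead in turn and act as a clock. At each tick we insert a further cloud, which leads for a while if an affine function of the current state is positive. The length of its lead is proportional to the positive part of that function, and during that time it moves the state in a fixed direction. This is the layer $R_i$. The balance within a cloud is unstable, but spreading the cloud over $M$ dimensions divides the rate of instability by $M$. That gives the margin $\rho$.

\begin{rem}\label{rem:robust}
When $M=B^{45}$, the computation survives errors in the velocity. If $v$ is replaced by a field within $B^{-17}$ of it uniformly, the atom nearest to $z_{8N}/(8N)$ is still the one given by the readout.
\end{rem}

\subsection{Circuits and $\cP$-Completeness}

A NOR gate can be written as $(1-2y-2y')_+$, and this formula corrects small errors in its inputs. Inverse polynomial accuracy in each layer therefore suffices for circuits of any depth. The results in the rest of this section are proved in Appendix~\ref{app:hard}.

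\begin{thm}\label{thm:circuit}
Let $\mathcal C$ be a NOR circuit with $q\ge2$ nodes, of which $\nu$ are inputs. One can construct in logarithmic space a dataset in $\Z^d$ and an affine map $\iota:\R^\nu\to\R^d$ with integer coefficients, such that $n$, $d$ and all $|a_k|$ are at most $q^C$ and the following holds. For every $\xi\in\{0,1\}^\nu$ we have $|\iota(\xi)|\le\sqrt d$, and the ball of radius $q^{-C}$ around $\iota(\xi)$ lies in $\Gamma_1$ if $\mathcal C(\xi)=1$ and in $\Gamma_2$ if $\mathcal C(\xi)=0$.
\end{thm}

The dataset depends only on the circuit, and the seed carries the input. The hardness therefore persists after preprocessing, in contrast with \eqref{eq:laguerre}.

\begin{cor}\label{cor:complete}
\begin{enumerate}
\item[(i)] \textsc{Locate} is $\cP$-complete.
\item[(ii)] Suppose that for each dataset and input length, \textsc{Locate} is solved by some Boolean circuit whose size is polynomial and whose depth is polylogarithmic in that length. Then every language in $\cP$ has non-uniform circuits of polynomial size and polylogarithmic depth.
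\item[(iii)] It is $\mathsf{NP}$-hard to decide whether a given closed box of seeds meets a given cell.
\end{enumerate}
\end{cor}

For a Laguerre cell with known weights, the question in (iii) is a linear program.

\subsection{Oscillating Cells}

Simulating a repeated fold of an interval, and counting oscillations as in Telgarsky's depth separation \cite{telgarsky}, gives an unconditional bound.

\begin{thm}\label{thm:relu}
For every $K\ge2$ there is a dataset with $n,d,\Delta\le K^C$ such that the following holds. If $\Phi:\R^d\to\R$ is a ReLU network with $L$ hidden layers of width at most $W$, and $(W+1)^L<2^K$, then
\[
\mu_0\big(\Gamma_1\cap\{\Phi<0\}\big)+\mu_0\big(\Gamma_2\cap\{\Phi\ge0\}\big)\ge\exp(-K^C).
\]
\end{thm}

This applies to a one-step ReLU generator $G$, since $\Phi=|G-a_2|^2-|G-a_1|^2$ is affine in $G$. Thus, for each small $\varepsilon$, there is a dataset of size polynomial in $\log(1/\varepsilon)$ on which achieving $|G-\gamma|<\delta/2$ with probability $1-\varepsilon$ requires
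\begin{equation}\label{eq:depthlower}
L\ge\frac{(\log1/\varepsilon)^c}{\log_2(W+1)} .
\end{equation}

High dimension is not needed if we give up the margin and allow large coordinates.

\begin{thm}\label{thm:four}
\begin{enumerate}
\item[(i)] For every $K\ge1$ there are $20K+4$ atoms in $\R^4$, and $2^K+1$ points in order on a line, such that these points lie alternately in $\Gamma_2$ and $\Gamma_1$.
\item[(ii)] Given a rational dataset in $\R^4$ and a rational seed $x\in\Gamma_1\cup\Gamma_2$, written in binary, it is $\cP$-hard to decide whether $x\in\Gamma_1$.
\end{enumerate}
\end{thm}

By comparison, a line meets each Laguerre cell in at most one interval.

\section{Typical Complexity of the Flow Matching Cells}

The hard trajectories spend a long time balanced between distant atoms. Since the flow transports $\mu_0$ to a known Gaussian mixture, few seeds can do this. That observation leads to a bound for all datasets.

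\begin{thm}\label{thm:typical}
Let $\varepsilon\in(0,1)$, $\ell=C\log(n\Delta/\varepsilon)$ and $\Lambda=\ell\log(\ell\Delta)$. There is a deterministic scheme with $O(\Lambda)$ rounds, each consisting of $O(\Lambda^2)$ simultaneous evaluations of $v$, whose output $\hat\gamma$ satisfies
\[
\mu_0\big(|\hat\gamma-\gamma|\le\delta/3\big)\ge1-\varepsilon .
\]
Apart from evaluating $v$, the scheme only forms linear combinations, with coefficients that depend on $n,D,\delta,\varepsilon$ alone.
\end{thm}

Rounding $\hat\gamma(x)$ to the nearest atom gives the exact cell. The scheme is an explicit network with $O(\Lambda)$ attention layers, and $\Lambda=O(\ell^2)$. For a fixed dataset its depth is almost linear in $\log(1/\varepsilon)$, while \eqref{eq:depthlower} shows that some power of $\log(1/\varepsilon)$ is needed in general by ReLU networks of comparable width.

The proof is in Appendix~\ref{app:typical}. The global Lipschitz bound $sD^2$ would give a cost polynomial in $\Delta$. We show that along a typical trajectory the weights $\alpha_k$ concentrate on atoms within distance $O(\sqrt\ell/s)$ of each other. This implies
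\[
|m_s(z')-m_s(z_s)|\le\frac{C\ell}{s}\,|z'-z_s|\qquad\text{for \emph{all} }z'\in\R^d .
\]
Such a one-point bound is enough for Picard iteration, even when the early iterates are far from the trajectory. The same concentration makes the trajectory analytic in time on windows of relative length $c/\ell$, so few quadrature nodes are needed.

\section{Conclusion and Discussion}

The simple topology of the FM cells and the closed form of the velocity do not make the tessellation simple. It can encode any circuit, and unless $\cP=\cNC$ no efficient parallel method reproduces it on all seeds. Conservation of mass confines this complexity to rare seeds, and on the others polylogarithmic depth suffices. Thus a shallow model can copy the exact flow map under Gaussian sampling. That guarantee need not extend to seeds that are chosen or optimized.

\paragraph{Limitations and future directions.}
Our hard datasets are artificial, and we have not optimized the exponents. We do not know the optimal power of $\log(1/\varepsilon)$ in the depth, or whether the dependence of the number of rounds on $\Delta$ can be removed. Theorem~\ref{thm:typical} uses the exact velocity and does not cover a learned field with only a small $L^2$ error. Theorem~\ref{thm:four} leaves dimensions two and three open. Finally, our polynomial-time algorithm uses the promise in \textsc{Locate}. Without it, we do not know whether membership in a cell is decidable.

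\appendix

\section{Proof of Lemma~\ref{lem:capture}}\label{app:capture}

As long as $\alpha_k\ge1-1/(3\Delta)$, we have $u_k>u_j$ for all $j\ne k$, and $|m_s(z_s)-a_k|\le\delta/3$. Along the trajectory this gives
\[
\frac{d}{ds}(u_k-u_j)=\tfrac12|a_k-a_j|^2+\ip{m_s(z_s)-a_k}{a_k-a_j}\ge\delta^2/6 .
\]
Hence every ratio $\alpha_j/\alpha_k=e^{-s(u_k-u_j)}$ decreases, and $\alpha_k$ increases. The condition therefore persists, and $\alpha_k\to1$. It follows that $\dot z_s\to a_k$ and $\gamma_t(x)=z_s/(1+s)\to a_k$. \qed

\section{Proof of the Simulation Theorem}\label{app:sim}

\subsection{The Dataset}

Set
\[
\sigma=B^{-4},\qquad \eta=B^{-8},\qquad \lambda=B^{11},\qquad S=8N,\qquad s_i=8i-1 .
\]
For $i<N$ let $\kappa_i=1/(2+|w_i|^2)$ and $c_i=\sqrt{\kappa_i/2}$, and let $c_N=1$. Put $g_i=c_iw_i$ and $\beta_i=c_i\sigma b_i$. Then $|\beta_i|\le B^{-3}$, $|g_N|=1$, and
\[
|g_i|^2=\tfrac12-\kappa_i,\qquad \frac1{2B^2}\le\kappa_i\le\frac12\qquad(i<N).
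\]
The atoms come in groups indexed by $p\in\{0,\frac12,1,\dots,N\}$. Group $i$ is called \emph{clock $i$}, and group $i-\frac12$ is called \emph{gate $i$}. Define
\[
\theta_i=-\sum_{j=1}^is_j,\quad G_i=0,\qquad
\theta_{i-1/2}=\frac{\theta_{i-1}+\theta_i}2+\beta_i,\quad G_{i-1/2}=g_i,
\]
and $h_p=(2(N-p)-|G_p|^2)^{1/2}$. Group $p$ consists of the points
\[
(\theta_p,\ \lambda G_p,\ \pm\lambda h_pe_l),\qquad 1\le l\le M ,
\]
rounded as follows. We move $\theta_p$ by at most $1/\lambda$ to a point of $\lambda^{-1}\Z$. We move $\lambda h_p$ and the coordinates of $\lambda G_p$ by at most $1$ to integers, leaving zeros unchanged. Write $H_p$ for the rounded value of $\lambda h_p$.

We have $h_{N-1/2}=h_N=0$, so these two groups are single atoms. We call them $a_1$ and $a_2$ respectively. They differ in the middle block. The other values $h_p^2$ lie in $[2,2N]$ and differ pairwise by at least $\frac12$, so the corresponding $H_p$ are distinct positive integers. The number of atoms and the bounds on their norms and on $\delta$ follow.

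\subsection{Proof of Theorem~\ref{thm:sim}}

Write $z_s=(\lambda^2+X_s,\lambda Y_s,V_s)$, so that $Z_i=Y_{8i}/\sigma$. Clearly $|Z_0-\xi|\le1/B$. Let $\pi_p(s)$ be the total weight of group $p$ along the trajectory.

\medskip\noindent\textbf{Step 1: the clouds stay balanced.}
By \eqref{eq:ode},
\[
\dot V_s=\sum_p\pi_pH_p\,\frac{\big(\sinh(sH_pV_{s,l})\big)_{l\le M}}{\sum_l\cosh(sH_pV_{s,l})} .
\]
We have $H_p\le B^{12}$ and $S\le B^2$. As long as $|V_s|\le B^{-14}$, all arguments are at most $1$ in modulus, so $|\dot V_s|\le2B^{26}|V_s|/M$. If $M=1$, then $V_0=0$ and hence $V\equiv0$. If $M=B^{45}$, Gr\"onwall's lemma gives $|V_s|\le e|V_0|<B^{-14}$ on $[0,S]$.

\medskip\noindent\textbf{Step 2: only leading groups have weight.}
Define
\[
U_p(s)=\theta_p-(N-p)s+\ip{G_p}{Y_s}.
\]
We have $\theta_p=O(B^2)$. Since $\dot z_s$ is a convex combination of atoms, $X_s=O(B^3)$ and $Y_s=O(B)$ on $[0,S]$. Expand the score $u$ of an atom of group $p$, using Step 1 and $|G_p|^2+h_p^2=2(N-p)$. Including the rounding errors, we get
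\[
|\lambda^{-2}u-U_p|=O\big(B^{3/2}/\lambda+B^5/\lambda^2\big)\le\eta/4 .
\]
Let $E(s)$ be the total weight of the groups with $U_p<\max_{p'}U_{p'}-\eta$. Then
\begin{equation}\label{eq:E}
E(s)\le\min\big(1,ne^{-s\lambda^2\eta/2}\big),\qquad
\int_0^SE\le\frac{2(1+\log n)}{\lambda^2\eta}\le\eta .
\end{equation}
The clocks satisfy $U_i-U_{i-1}=s-s_i$. So on $[8i-8,8i]$ the best clock is $i-1$ or $i$. The lead of gate $j$ over its two neighboring clocks is
\[
\phi_j(s):=U_{j-1/2}-\max(U_{j-1},U_j)=\beta_j+\ip{g_j}{Y_s}-\tfrac12|s-s_j| .
\]

\medskip\noindent\textbf{Step 3: one gate acts at a time.}
Fix $i\le N$ and assume that $Z_0,\dots,Z_{i-1}$ satisfy the pseudo-orbit inequalities. They extend to a pseudo-orbit, so admissibility gives $|Y_{8i-8}|\le B^{-3}$. On $[8i-8,8i]$ we use the time $r=s-s_i\in[-7,1]$, and we set
\[
T(r)=\int_{8i-8}^{s}\pi_{i-1/2},\qquad
o=\beta_i+\ip{g_i}{Y_{8i-8}},\qquad
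\psi(r)=o+|g_i|^2T(r)-\tfrac12|r| .
\]
Note that $o=c_i\sigma(b_i+\ip{w_i}{Z_{i-1}})$, $|o|\le2B^{-3}$ and $0\le\dot T\le1$.

We claim that $\phi_j\le-\frac14$ on this interval for all $j\ne i$. This holds at $r=-7$. As long as all these $\phi_j$ are less than $-\eta$, the other gates have total weight at most $E$. Rounding changes $Y$ by at most $8\sqrt q/\lambda\le\eta$ over the interval. Hence
\begin{equation}\label{eq:Y}
|Y_s-Y_{8i-8}-T(r)g_i|\le2\eta ,
\end{equation}
and so $|\phi_i-\psi|\le2\eta$. By the definition of $E$,
\begin{equation}\label{eq:rules}
\psi<-3\eta\ \Longrightarrow\ \dot T\le E,\qquad\qquad
\psi>3\eta\ \Longrightarrow\ \dot T\ge1-E .
\end{equation}
Let $r_-=-2o_+-12\eta$, which is larger than $-1$. If $r\le r_-$ and $T\le2\eta$, then $\psi\le-4\eta$. By \eqref{eq:E}, \eqref{eq:rules} and continuity,
\begin{equation}\label{eq:Tup}
T(r)\le\eta+(r-r_-)_+ .
\end{equation}
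Now \eqref{eq:Y} gives $\phi_j\le2B^{-3}+2\eta+T-\frac12|s-s_j|$. For $r\le-1$ we have $T\le\eta$ and $|s-s_j|\ge1$. For $r\ge-1$ we have $T\le2+\eta$ and $|s-s_j|\ge7$. In both cases $\phi_j\le-\frac14$. By continuity the claim holds on the whole interval, and so do \eqref{eq:Y}--\eqref{eq:Tup}.

We also need a lower bound when $o\ge6\eta$. In that case $\psi\ge4\eta$ on $[-2o+8\eta,0]$. Let $r_1$ be the first positive time at which $\psi=3\eta$, and let $r_1=1$ if there is none. By \eqref{eq:rules}, for $0\le r\le r_1$,
\begin{equation}\label{eq:Tlow}
T(r)\ge r+2o-9\eta,\qquad\text{hence}\qquad
\psi(r)\ge2o-5\eta+\big(|g_i|^2-\tfrac12\big)T(r).
\end{equation}

\medskip\noindent\textbf{Step 4: for $i<N$, gate $i$ applies the layer $R_i$.}
Write $\kappa=\kappa_i$. For $r\ge r_-$, \eqref{eq:Tup} gives $|r|\ge T-2o_+-13\eta$, and therefore $\psi\le2o_++7\eta-\kappa T$. So $\dot T\le E$ whenever $\kappa T>2o_++10\eta$. It follows that
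\[
\kappa T(1)\le2o_++11\eta .
\]
Next suppose that $o\ge6\eta$. If $r_1<1$, then \eqref{eq:Tlow} at $r_1$ gives $\kappa T(1)\ge2o-8\eta$. If $r_1=1$, it gives $T(1)\ge1\ge2o/\kappa$, because $2o/\kappa\le8/B$. When $o<6\eta$ we simply use $T(1)\ge0$. In all cases,
\[
|T(1)-2o_+/\kappa|\le12\eta/\kappa\le24B^2\eta .
\]
Since $2c_i^2=\kappa$, we have $(2o_+/\kappa)\,g_i=\sigma(b_i+\ip{w_i}{Z_{i-1}})_+w_i$. Together with \eqref{eq:Y}, this yields
\[
|Z_i-R_i(Z_{i-1})|\le(24B^2+2)\eta/\sigma\le1/B .
\]
By induction, $Z_0,\dots,Z_{N-1}$ is a pseudo-orbit.

\medskip\noindent\textbf{Step 5: the readout.}
For $i=N$, the number $o$ is $\sigma$ times the readout, and $|g_N|=1$.

If the readout is at least $1/B$, then $o\ge6\eta$, and \eqref{eq:Tlow} gives $\psi\ge7\eta+T/2$ on $[0,r_1]$. Hence $r_1=1$, $T(1)\ge1$ and $\phi_N(S)\ge\frac12$. So gate $N$ leads every other group by at least $\frac12$ at time $S$.

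If the readout is at most $-1/B$, then $o\le-6\eta$, and $\psi\le-4\eta$ as long as $T\le2\eta$. Hence $T(1)\le\eta$ and $\phi_N(S)\le-\frac12$. Since $U_N-U_{N-1}=1$ at time $S$, clock $N$ leads every other group by at least $\frac14$.

In both cases the leader is a single atom. By \eqref{eq:E} its weight is at least $1-ne^{-4B^{14}}$, which exceeds $1-1/(4\Delta)$ because $\Delta\le2B^{13}$. \qed

\medskip
For Remark~\ref{rem:robust}, an error of $B^{-17}$ in $v$ is an error of at most $B^{-17}$ in $m$. Step 1 then gives $|V_s|\le e(B^{-15}+SB^{-17})<B^{-14}$. The bounds on $X$ and $Y$ in Step 2 and the estimate \eqref{eq:Y} absorb the additional drift. The ODE is used nowhere else, and the atom of highest score at time $S$ is the one nearest to $z_S/S$.

\section{Proofs for Worst-Case Complexity}\label{app:hard}

\subsection{Feedforward Networks}

Consider a network with nodes $1,\dots,q$, of which the first $\nu\ge1$ are inputs. Node $i>\nu$ computes $(1-\ip{\omega_i}{y})_+$. Here $\omega_i\in\R^q$ has nonnegative entries with sum at most $4$, and is supported on indices less than $i$.

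Put $\mu=B^{-1/4}$. We associate a residual network on $\R^q$ that has, for $i=\nu+1,\dots,q$ in turn, the layer
\[
w=\mu^{-1}e_i-\mu\omega_i,\qquad b=\mu .
\]
Its readout is the last coordinate minus $\frac12$. Let $\varepsilon_0=10^{-3}$.

\begin{lem}\label{lem:feed}
Let $B\ge Cq^2$ and $\xi\in[0,1]^\nu$. Then $(\xi,0)$ is admissible, and the last vector $y$ of each of its pseudo-orbits satisfies
\[
|y_i-\xi_i|\le\varepsilon_0\quad(i\le\nu),\qquad
\big|y_i-(1-\ip{\omega_i}{y})_+\big|\le\varepsilon_0\quad(i>\nu).
\]
\end{lem}

\begin{proof}
The layer of node $i$ adds $A_i(e_i-\mu^2\omega_i)$ to the state $Z$, where
\[
A_i=\big(1-\ip{\omega_i}{Z}+\mu^{-2}\ip{e_i}{Z}\big)_+ .
\]
Before this layer, coordinate $i$ has received only pseudo-orbit errors. So the last term is at most $qB^{-1/2}$ in modulus.

Suppose that all earlier $A_j$ are at most $2$. Apart from the addition of $A_j$ to coordinate $j$, each coordinate has then moved by a total of at most $8q\mu^2+q/B\le\chi:=9qB^{-1/2}$. Hence all coordinates lie in $[-\chi,2+\chi]$, and $A_i\le1+5\chi\le2$. By induction these bounds hold throughout, which gives admissibility. Finally, $|y_i-A_i|\le\chi$ and $|A_i-(1-\ip{\omega_i}{y})_+|\le5\chi$, and $6\chi\le\varepsilon_0$.
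\end{proof}

In the next three proofs, $B$ is the least power of $16$ with $B\ge Cq^2$. We apply Theorem~\ref{thm:sim} with $M=B^{45}$, and write $\iota(\xi)$ for $\iota(\xi,0)$.

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Order the nodes topologically, with the output last, and replace each gate by $(1-2y-2y')_+$. All values in Lemma~\ref{lem:feed} are at least $-\varepsilon_0$. Call a node \emph{off} if its value has modulus at most $\varepsilon_0$, and \emph{on} if its value is at least $0.9$. A gate with both inputs off is on. A gate with one input on is off, whatever the other input is.

For Boolean $\xi$, every node therefore has the correct state. The readout has modulus at least $0.4$ and is positive exactly when $\mathcal C(\xi)=1$. Theorem~\ref{thm:sim} gives the statement about cells, and $|\iota(\xi)|^2\le B^{45}\le d$. Multiplying the atoms by $B^{11}$ makes them integral and preserves the cells. Each coordinate has $O(\log q)$ bits and comes from a bounded number of arithmetic operations and square roots, so the construction uses logarithmic space.
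\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
By Theorem~\ref{thm:sim} and Lemma~\ref{lem:capture}, the instances just built satisfy the requirements of \textsc{Locate} with $Q=q^C$. This proves the hardness in (i). Membership in $\cP$ is proved in Appendix~\ref{app:final}. Part (ii) follows because each coordinate of $\iota(\xi)$ depends on at most one bit of $\xi$.

For (iii), take a CNF formula in $\nu$ variables. Represent the negative literal of variable $j$ by $(1-4\xi_j)_+$, and the positive literal by $(1-4(1-\xi_j)_+)_+$. Build the formula from these literals, writing OR as the negation of NOR, and AND as the NOR of the negations. Negation is a NOR gate with equal inputs.

For Boolean $\xi$, true literals are on and false literals are off. So a satisfying assignment gives a seed in $\Gamma_1$. Now let the formula be unsatisfiable and let $\xi\in[0,1]^\nu$. Round $\xi$ to a nearest Boolean vector. Every literal that is false for this vector is off, so some clause has only off literals. An OR of off nodes is off, and an AND with an off input is off. Hence the output is off and $\iota(\xi)\in\Gamma_2$. So the box $\iota([0,1]^\nu)$ meets $\Gamma_1$ exactly when the formula is satisfiable. The same holds after thickening the box by $\rho/d$ in each coordinate.
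\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
The function
\[
f(p)=\Big(1-2(1-4p)_+-2\big(1-4(1-p)_+\big)_+\Big)_+
\]
is computed by four nodes, and $f(0.1)=f(0.9)=0$, $f(0.5)=1$. Compose $K$ copies, so that $\nu=1$ and $q=4K+1$.

Fix a vector $e$ with $|e|\le\rho$, orthogonal to the segment $\iota([0,1])$. Consider the seeds $x=\iota(\xi)+e$ for $\xi\in[0,1]$. Let $p_0(\xi)$ be the input coordinate of $Z_{N-1}(x)$, and let $p_j(\xi)$ be its coordinate at the output of the $j$-th copy. These functions are continuous. By Lemma~\ref{lem:feed},
\[
|p_0-\xi|\le\varepsilon_0,\qquad |p_{j+1}-f(p_j)|\le13\varepsilon_0 .
\]
We claim that there are $2^j+1$ ordered points at which $p_j$ is alternately at most $0.1$ and at least $0.9$. This is clear for $j=0$. Between two consecutive such points, $p_j$ takes the values $0.1$, $0.5$, $0.9$ in this or the reverse order. At those three points $p_{j+1}$ is low, high and low. The claim follows by induction.

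The map $x\mapsto Z_{N-1}(x)$ is $\exp(B^C)$-Lipschitz. So each of the $2^K+1$ points for $p_K$ lies in a subsegment of length at least $\exp(-B^C)$ on which the readout $p_K-\frac12$ keeps its sign and has modulus at least $0.3$. These subsegments lie alternately in $\Gamma_2$ and $\Gamma_1$.

Along a line, each hidden layer of $\Phi$ splits each existing affine piece into at most $W+1$ pieces. So the truth value of $\Phi\ge0$ changes at most $(W+1)^L<2^K$ times. Hence $\Phi$ is wrong on the whole of at least one subsegment. Now integrate over $e$. The volume of the set of allowed $e$, and the Gaussian density at all the seeds considered, are at least $\exp(-B^C)$. Since $B=O(K^2)$, the theorem follows.
\end{proof}

\subsection{Dimension Four}

\begin{lem}\label{lem:planar}
Let $R\ge2$ be a power of two. Let $f_1,\dots,f_K$ have the form $f(p)=\sum_{l=1}^3A_l(p-t_l)_+$ with $|A_l|,|t_l|\le R$, and let $F=f_K\circ\dots\circ f_1$. There is a residual network of depth $5K+1$ on $\R^2$, with $B=R^{O(K^2)}$, such that the following holds whenever $p$ and its successive images lie in $[0,R]$. The point $(p,0)$ is admissible. The readouts of its pseudo-orbits are at least $\frac14$ if $F(p)\ge1$, and at most $-\frac14$ if $F(p)=0$.
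\end{lem}

\begin{proof}
Let $\mu=R^{-CK}$, and consider a state $(p,p')$ with $|p|\le2R$ and $|p'|\le3R\mu^4$. The layer with $w=\mu(1,A_l)$ and $b=-\mu t_l$ adds $\mu^2(p+A_lp'-t_l)_+(1,A_l)$. The three layers $l=1,2,3$ therefore produce
\[
\big(p+O(R\mu^2),\ \mu^2f(p)+O(R^4\mu^4)\big).
\]
The two layers with $w=\pm(0,\mu^{-3})$ and $b=0$ together multiply the second coordinate by $1+\mu^{-6}$. The state is now
\[
\mu^{-4}(\tilde p',\tilde p),\qquad |\tilde p'|\le3R\mu^4,\qquad \tilde p=f(p)+O(R^4\mu^2).
\]
Multiplying the state and the bias by the same positive number multiplies the output of a layer by that number. So we can repeat the block for the next function, exchanging the two coordinates and multiplying the biases by a further factor $\mu^{-4}$.

Each $f_j$ is $3R$-Lipschitz, so the accumulated error in the normalized value is at most $K(3R)^KO(R^4\mu^2)\le\frac18$. This also preserves the condition $|p|\le2R$. As readout we take the last coordinate written, minus $\frac12\mu^{-4K}$. For the exact orbit it has the required sign and modulus at least $\frac38$.

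Each layer is $2\mu^{-6}$-Lipschitz. So pseudo-orbits stay within $(5K+1)(2\mu^{-6})^{5K}/B$ of the exact orbit. For $B=\mu^{-C'K}$ with $C'$ large, this is at most $\frac18$, and $B$ bounds all weights, biases and states.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Apply Theorem~\ref{thm:sim} with $M=1$ to the network of Lemma~\ref{lem:planar}. This gives $4N=20K+4$ atoms in $\R^4$.

For (i), let each $f_j$ be the tent map $2p_+-4(p-\frac12)_+$. Then $F(i2^{-K})$ is alternately $0$ and $1$ for $i=0,\dots,2^K$. The seeds $\iota(i2^{-K},0)$ are as required.

For (ii), take a superincreasing knapsack instance with target $p$, and set
\[
f_j(p)=p_+-\omega_j(p-\omega_j+1)_++\omega_j(p-\omega_j)_+ .
\]
On nonnegative integers, $f_j$ subtracts $\omega_j$ if $p\ge\omega_j$ and otherwise does nothing. So $F(p)$ is the remainder left by the greedy algorithm. It is $0$ if the instance is solvable, and at least $1$ otherwise. Thus $\iota(p,0)$ lies in $\Gamma_2$ in the first case and in $\Gamma_1$ in the second.

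Take for $R$ the least power of two exceeding all the given integers. Each coordinate of the dataset has $O(K^2\log R)$ bits. It is obtained from the input and from powers of two by a bounded number of arithmetic operations and approximate square roots. The reduction is therefore in $\cNC$.
\end{proof}

\section{Proofs for Typical Complexity}\label{app:typical}

\subsection{Regular Times}

Let $\ell\ge\max(8,\log n)$. We call a time $s>0$ \emph{regular} for the seed $x$ if
\[
\sum_k\alpha_k(s,z_s)\exp\big(s^2|a_k-m_s(z_s)|^2/\ell\big)\le2 .
\]
We use the following form of Cauchy's existence theorem. If a vector field is holomorphic and bounded by $A$ on $\{|\tau|<a,\ |\zeta|<b\}$, then the solution starting at $0$ is holomorphic, with $|\zeta|<b$, for $|\tau|<\min(a,b/A)$. Inner products are extended bilinearly to complex vectors.

\begin{lem}\label{lem:regular}
Let $s_*$ be regular, and let $\mathcal D$ be the complex disc $|s-s_*|<s_*/(256\ell)$.
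\begin{enumerate}
\item[(i)] The trajectory extends holomorphically to $\mathcal D$, with $|\dot z_s-\dot z_{s_*}|\le8\sqrt\ell/s_*$.
\item[(ii)] For real $s\in\mathcal D$ and all $z'\in\R^d$, we have $|m_s(z')-m_s(z_s)|\le C\ell\,|z'-z_s|/s_*$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\pi_k=\alpha_k(s_*,z_{s_*})$, $m_*=\dot z_{s_*}$ and $y_k=s_*(a_k-m_*)$. Substitute
\[
s=s_*(1+\tau),\qquad z=z_{s_*}+s_*\tau m_*+\zeta .
\]
With $g=z_{s_*}-s_*m_*$, we have $z-sa_k=g+\zeta-(1+\tau)y_k$. Moreover $\log\pi_k$ equals $\ip{g}{y_k}-\frac12|y_k|^2$ up to a constant independent of $k$. Hence \eqref{eq:ode} becomes
\[
\frac{d\zeta}{d\tau}=\sum_k\alpha_ky_k,\qquad
\alpha_k=\frac{\pi_ke^{E_k}}{\sum_j\pi_je^{E_j}},\qquad
E_k=\tau\log\pi_k+(1+\tau)\Big(\ip{\zeta}{y_k}-\frac\tau2|y_k|^2\Big).
\]
Set $X_k=1+(|y_k|^2-\log\pi_k)/\ell$. By Cauchy--Schwarz, regularity and Jensen's inequality,
\begin{equation}\label{eq:X}
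\sum_k\pi_ke^{X_k/2}\le\Big(2e\sum_k\pi_k^{1-1/\ell}\Big)^{1/2}\le(2e\,n^{1/\ell})^{1/2}\le4 .
\end{equation}
For complex $|\tau|<1/(32\ell)$ and $|\zeta|<1/(32\sqrt\ell)$, we have $|E_k|\le X_k/16$. By convexity, $|e^{E_k}-1|\le e^{X_k/16}-1\le\frac18e^{X_k/2}$. So the denominator of $\alpha_k$ is within $\frac12$ of $1$, and
\begin{equation}\label{eq:alpha}
|\alpha_k|\le2\pi_ke^{X_k/16}.
\end{equation}
Since $|y_k|\le\sqrt{\ell X_k}\le\sqrt\ell\,e^{X_k/4}$, the vector field is holomorphic and bounded by $8\sqrt\ell$ on this domain. Cauchy's theorem gives (i).

For real $s\in\mathcal D$, \eqref{eq:X} and \eqref{eq:alpha} give $\sum_k\alpha_ke^{|y_k|^2/(4\ell)}\le8$ along the trajectory. Let $\bar y=\sum_k\alpha_ky_k$. The standard bound for centered sub-Gaussian variables \cite[Proposition 2.5.2 and Lemma 2.6.8]{vershynin} yields
\[
0\le\Psi(h):=\log\sum_k\alpha_ke^{\ip{h}{y_k-\bar y}}\le C\ell|h|^2\qquad(h\in\R^d).
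\]
The function $\Psi$ is convex. So for every unit vector $e$,
\[
|h|\,\ip{\nabla\Psi(h)}{e}\le\Psi(h+|h|e)\le4C\ell|h|^2 .
\]
Finally, $m_s(z')-m_s(z_s)=s_*^{-1}\nabla\Psi\big((1+\tau)(z'-z_s)\big)$. This proves (ii).
\end{proof}

\subsection{The Parallel Scheme}

Given $S>0$, define a grid $0=s_0<s_1<\dots<s_J=S$ by
\[
s_1=\frac c{\sqrt\ell D},\qquad s_{j+1}=\Big(1+\frac c\ell\Big)s_j ,
\]
truncating the last step at $S$. Here $c$ is a small absolute constant, and $J=O(\ell\log(2+\sqrt\ell SD))$. We call a seed \emph{good} if $s_1,\dots,s_{J-1}$ are regular and
\begin{equation}\label{eq:initial}
|\ip{x}{a_k-a_1}|\le\sqrt\ell D\qquad\text{for all }k .
\end{equation}
Let $\mathcal I$ be the operator that interpolates a function at the $P$ Gauss--Legendre nodes of each window $[s_{j-1},s_j]$, by a polynomial of degree less than $P$. The scheme is
\[
\hat z^{(0)}_s=x+s\,m_0(x),\qquad
\hat z^{(r+1)}_s=x+\int_0^s\mathcal I\big[s'\mapsto m_{s'}(\hat z^{(r)}_{s'})\big].
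\]
Each iteration makes $JP$ simultaneous evaluations and then forms fixed linear combinations.

\begin{prop}\label{prop:scheme}
For every good seed, $|\hat z^{(P)}_S-z_S|\le2^{J-P}(SD+8J)$.
\end{prop}

\begin{proof}
If $c$ is small, each window $[s_*,s_*+h]$ has two properties.
\begin{enumerate}
\item[(a)] On the disc $|s-s_*|\le2h$, the function $\dot z$ is holomorphic and $h|\dot z_s-\dot z_{s_*}|\le1$.
\item[(b)] For $s$ in the window and all $z'\in\R^d$, we have $h|m_s(z')-m_s(z_s)|\le\frac14|z'-z_s|$.
\end{enumerate}
For all windows but the first, this is Lemma~\ref{lem:regular}. On the first, (b) follows from the Lipschitz bound $sD^2$. For (a), we may assume $a_1=0$, since translating the atoms only adds a linear function of $s$ to $z_s$. For complex $|s|<1/(10\sqrt\ell D)$ and $|z-x|<1$, condition \eqref{eq:initial} gives $|su_k|\le\frac14$. Hence $m$ is holomorphic there with $|m|\le2D$, and Cauchy's theorem gives (a).

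Gauss--Legendre quadrature has positive weights and is exact in degree $2P-2$. By Cauchy--Schwarz, on each window,
\[
\int|\mathcal I\varphi|\le h\sup|\varphi|\qquad\text{for every function }\varphi .
\]
By (a), $\dot z$ is within $2^{1-P}/h$ of its Taylor polynomial of degree $P-1$ on the window. Therefore $\int|\dot z-\mathcal I\dot z|\le4\cdot2^{-P}$ on each window.

Let $e_j^{(r)}$ be the supremum of $|\hat z^{(r)}-z|$ on the $j$-th window. By (b),
\[
e_j^{(r+1)}\le\frac14\sum_{i\le j}e_i^{(r)}+4J2^{-P}.
\]
So $\mathcal E_r=\max_j2^{-j}e_j^{(r)}$ satisfies $\mathcal E_{r+1}\le\frac12\mathcal E_r+4J2^{-P}$. Since $\mathcal E_0\le SD$, we get $\mathcal E_P\le2^{-P}(SD+8J)$.
\end{proof}

We define $\hat\gamma(x)=m_S(\hat z^{(P)}_S)$. If $x$ is good and is decided at time $S$, then $|m_S(z_S)-\gamma(x)|\le\delta/4$ by Lemma~\ref{lem:capture}. Hence
\begin{equation}\label{eq:output}
|\hat\gamma(x)-\gamma(x)|\le\delta/4+SD^2\,2^{J-P}(SD+8J).
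\end{equation}

\subsection{Proof of Theorem~\ref{thm:typical} and of Membership in $\cP$}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
Take $S=\sqrt\ell/\delta$. Then $SD=\sqrt\ell\Delta$ and $J=O(\Lambda)$. For a suitable $P=O(\Lambda)$, the right side of \eqref{eq:output} is at most $\delta/3$. It remains to show that a Gaussian seed is good and decided at time $S$ with probability at least $1-\varepsilon$.

Fix $s>0$ and write $\alpha_k=\alpha_k(s,z_s)$. Let $\varphi_k$ be the density of $\mathcal N(sa_k,I)$. The density of $z_s$ is $\frac1n\sum_j\varphi_j$, and $\alpha_k=\varphi_k/\sum_j\varphi_j$. Therefore
\[
\mathbb E[\alpha_k\alpha_l]\le\mathbb E\sqrt{\alpha_k\alpha_l}
=\frac1n\int\sqrt{\varphi_k\varphi_l}=\frac1n\,e^{-s^2|a_k-a_l|^2/8}.
\]
So the random variable
\[
\Theta_s=\sum_{k,l}\alpha_k\alpha_l\,e^{s^2|a_k-a_l|^2/8}
\]
has mean at most $n$. Two applications of Jensen's inequality, the first using $\ell\ge8$, give
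\[
\sum_k\alpha_ke^{s^2|a_k-m_s(z_s)|^2/\ell}
\le\Big(\sum_k\alpha_ke^{s^2|a_k-m_s(z_s)|^2/8}\Big)^{8/\ell}\le\Theta_s^{8/\ell}.
\]
By Markov's inequality, each grid time fails to be regular with probability at most $n2^{-\ell/8}$.

Condition \eqref{eq:initial} fails with probability at most $2ne^{-\ell/2}$. At time $S$,
\[
1-\max_k\alpha_k\le\sum_{k\ne l}\alpha_k\alpha_l\le e^{-\ell/8}\Theta_S ,
\]
so the seed is undecided with probability at most $4\Delta ne^{-\ell/8}$. The total failure probability is at most $(J+2+4\Delta)\,n2^{-\ell/8}$. This is at most $\varepsilon$ when the constant in the definition of $\ell$ is large enough.
\end{proof}

\begin{proof}[Proof that \textsc{Locate} is in $\cP$]
Take $S=Q$ and $\ell=8Q^4+n$. Since $SD\le2Q^2$, every time in $(0,S]$ is regular. Since $|x|\le\sqrt\ell$, condition \eqref{eq:initial} holds. So every allowed seed is good, and it is decided at time $S$ by the promise.

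The number $J$ is polynomial in the input length, and a polynomial $P$ makes the right side of \eqref{eq:output} at most $\delta/3$. Exponentials, quadrature nodes and interpolation coefficients can be computed to polynomially many bits in polynomial time. An arithmetic error of at most $2^{-P}$ per iteration only enlarges the term $4J2^{-P}$ in Proposition~\ref{prop:scheme} by $2^{-P}$. We return the atom nearest to the computed value of $\hat\gamma(x)$.
\end{proof}

\end{document}
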